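\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{prop}[theor]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\ve}{\mathbf e}
\newcommand{\vf}{\mathbf f}
\newcommand{\vg}{\mathbf g}
\newcommand{\vw}{\mathbf w}
\newcommand{\vz}{\mathbf z}
\newcommand{\vE}{\mathbf E}
\newcommand{\vG}{\mathbf G}
\newcommand{\vom}{\boldsymbol\omega}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of two-parameter learnability by gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yarotsky proved that for every probability distribution of targets in $\R^d$ there is a smooth model with two parameters whose gradient flow finds the target with probability as close to 1 as desired. We give a short, self-contained proof of this theorem. Our model is a single explicit series, and the distribution enters it only through a dilation and a translation. Gradient flow on this model performs coordinatewise binary search, which we verify with one differential inequality for each parameter. A change of step sizes extends the theorem to all separable Hilbert spaces, answering a question of Yarotsky.
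\end{abstract}

\section{Introduction}

One real number can store $d$ of them: it suffices to interleave their digits, an idea that goes back to \citet{cantor}. Encodings of this kind help to explain why models of a fixed size can be very expressive. For instance, \citet{maiorov} found an activation function with which a fixed network approximates every continuous function on a cube. Such results say that good parameters exist, but give no way of finding them by local descent.

\citet{yarotsky} showed that gradient flow (GF) can find them, provided that the model is designed for this purpose and a small probability of failure is allowed. Let $F_\Phi$ be the set of targets that GF learns with the model $\Phi$ (see Section~\ref{sec:setting}).

\begin{theor}[\citealt{yarotsky}]\label{th:main}
For every finite $d$, every Borel probability measure $\mu$ on $\R^d$ and every $\epsilon>0$, some $C^\infty$ model $\Phi:\R^2\to\R^d$ satisfies $\mu(\R^d\setminus F_\Phi)<\epsilon$.
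\end{theor}

The original proof, which is the only one known to us, is geometric. It carves a hierarchy of boxes adapted to $\mu$, and deforms the curves $v\mapsto\Phi(u,v)$ around these boxes in alternating ``gathering'' and ``spreading'' moves. The flow is approximated by the motion of the point of the curve nearest to the target. Finally, the infinitely many pieces of $\Phi$ have to be joined smoothly. Since digits are such an easy way to encode a target, one may hope for a more direct route:
\begin{center}
\emph{Can gradient flow simply read off the binary digits of the target?}
\end{center}

\textbf{Our contribution} is to show that it can.
\begin{enumerate}
\item We prove Theorem~\ref{th:main} with the explicit model \eqref{eq:model}. The model is smooth by inspection, and we work with its exact GF equations, so there is nothing to glue and no approximation error to track. The measure is handled separately, by one union bound. The only tools are existence and uniqueness for ODEs and Fubini's theorem.
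\item We show that the same formula, with other step sizes, works in every separable Hilbert space (Theorem~\ref{th:hilbert}). This case was left open by \citet{yarotsky}.
\end{enumerate}

We keep several ideas from Yarotsky's proof: one parameter increases steadily while the other moves fast, the coordinates are treated cyclically, and targets near the cutting hyperplanes are given up after a suitable shift. Other ingredients are familiar from other contexts. \citet{abbe} design models whose gradients answer queries about the target, using more parameters as the number of queries grows. Storing bits in the base-4 expansion of a real number is a device of \citet{siegelmann}, and running a discrete iteration inside an ODE in alternating clock phases is one of \citet{branicky}. What lets us combine these with two parameters and the square loss is a large, shrinking spiral added to the model. It forces the first parameter to increase, and so replaces the geometric work of avoiding local minima.

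Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{th:main}. Section~\ref{sec:hilbert} states the infinite-dimensional extension, which is proved in the appendix. Section~\ref{sec:discussion} concludes.

\section{The setting}\label{sec:setting}

Targets are vectors $\vf$ in a real Hilbert space $\cH$; until Section~\ref{sec:hilbert} we take $\cH=\R^d$. A \emph{model} is a $C^\infty$ map $\Phi:\R^2\to\cH$, with parameters $\vw=(u,v)$. The loss and the gradient flow are
\begin{equation*}
L_\vf(\vw)=\tfrac12\|\vf-\Phi(\vw)\|^2,\qquad \dot\vw=-\nabla L_\vf(\vw),\qquad \vw(0)=\mathbf 0.
\end{equation*}
The solution is unique, and it exists for all $t\ge0$ because $\|\vw(t)\|^2\le t\int_0^t\|\dot\vw\|^2\le tL_\vf(\mathbf 0)$. The set of \emph{learnable} targets is
\begin{equation*}
F_\Phi=\{\vf\in\cH:\ \inf\nolimits_t L_\vf(\vw(t))=0\}.
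\end{equation*}
It is a Borel set, since $L_\vf(\vw(t))$ is continuous in $\vf$ for each $t$.

\section{Learning by binary search with two parameters}\label{sec:proof}

If $d=1$, the model $\Phi(u,v)=u$ learns every target, so let $d\ge2$. Put $q=2^{-1/d}$, and extend the standard basis $\ve_0,\dots,\ve_{d-1}$ to all integer indices by $\ve_{n+d}=\ve_n$.

\paragraph{The digits.} For $\vf\in[-1,1]^d$, binary search produces \emph{digits} $\sigma_n=\pm1$ and approximations $\vc_n$:
\begin{equation}\label{eq:digits}
\vc_0=\mathbf 0,\qquad y_n=\langle\vf-\vc_n,\ve_n\rangle,\qquad \sigma_n=\sign y_n,\qquad \vc_{n+1}=\vc_n+\sigma_nq^n\ve_n,
\end{equation}
where $\sign 0=1$. We have $|y_n|\le2q^n$ for all $n$: this is clear for $n<d$, and inductively $|y_{n+d}|=\bigl||y_n|-q^n\bigr|\le q^n=2q^{n+d}$. The coordinates of $\vf-\vc_n$ are $y_n,\dots,y_{n+d-1}$ in some order, so
\begin{equation}\label{eq:error}
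\|\vf-\vc_n\|\le2\sqrt d\,q^n.
\end{equation}
Given $0<\delta\le1$, call $\vf$ \emph{$\delta$-good} if $\vf\in[-1,1]^d$ and $|y_n|\ge2\delta4^{-n}$ for all $n\ge0$.

\paragraph{The model.} Fix three $C^\infty$ functions on $\R$:
\begin{itemize}
\item a bump $\chi$ with values in $[0,1]$, equal to $0$ outside $(0,\frac12)$ and to $1$ on $[\frac18,\frac38]$;
\item a nondecreasing step $\theta$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$;
\item a $2\pi$-periodic square wave $s$, equal to $\pm1$ within distance $\frac\pi4$ of $\pm\frac\pi2$, respectively.
\end{itemize}
Fix also a smooth $d$-periodic curve $\vom$ on the unit sphere of $\R^d$ that equals $\ve_{n+1}$ on $[n,n+\frac12]$ for each integer $n$. In particular,
\begin{equation}\label{eq:perp}
\vom(u)\perp\ve_n\quad\text{for } n\le u\le n+\tfrac12.
\end{equation}
For $R\ge1$ and $\lambda=10R/\delta$, define
\begin{equation}\label{eq:model}
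\Phi(u,v)=\underbrace{Rq^u\vom(u)}_{\text{spiral}}+\sum_{n=0}^\infty\Big[\underbrace{\delta4^{-n}\chi(u-n)\sin(4^n\lambda v)}_{\text{reads }\sigma_n}+\underbrace{q^n\theta(u-n)\,s(4^n\lambda v)}_{\text{writes }\sigma_n}\Big]\ve_n.
\end{equation}
The $n$th term vanishes for $u\le n$, so the sum is locally finite and $\Phi$ is $C^\infty$ on $\R^2$.

\begin{prop}\label{prop:good}
There is $R$, depending only on $d$, such that for each $0<\delta\le1$ the model \eqref{eq:model} learns all $\delta$-good targets.
\end{prop}

The idea is as follows (see Figure~\ref{fig:stage}). The spiral dominates the loss, so GF keeps increasing $u$ to shrink it. While $u$ crosses $[n,n+\frac12]$, the reading term drives $v$ close to an adjacent maximum or minimum of $\sin(4^n\lambda v)$, according to the sign of $y_n$. By \eqref{eq:perp}, the spiral does not disturb this test. While $u$ crosses $[n+\frac12,n+1]$, the parameter $v$ rests on a plateau of the square wave, and the writing term adds $\sigma_nq^n\ve_n$ to the output. All later moves of $v$ are too short to leave this plateau.

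\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.95]
\draw (0,-1.2) rectangle (4,1.2);
\draw[dotted] (2,-1.2)--(2,1.2);
\draw (4,0.9) rectangle (8,1.5);
\draw[dashed] (4,-1.5) rectangle (8,-0.9);
\draw[very thick,blue,->] (0,-0.5) .. controls (0.9,-0.5) and (0.6,1.07) .. (1.8,1.07) -- (4.15,1.07);
\node[left] at (0,1.2) {$\phi_n=\frac\pi2$};
\node[left] at (0,-1.2) {$\phi_n=-\frac\pi2$};
\node at (1,-0.9) {reading};
\node at (3,-0.9) {writing};
\node at (3,0.2) {$D_n$};
\node at (6,1.2) {$D_{n+1}$};
\node[below] at (0,-1.5) {$u=n$};
\node[below] at (4,-1.5) {$u=n+1$};
\end{tikzpicture}
\caption{One stage of the flow when $\sigma_n=1$. If $\sigma_n=-1$, the trajectory enters the dashed rectangle instead.}\label{fig:stage}
\end{figure}

\begin{proof}
Fix a $\delta$-good target $\vf$.

\medskip\noindent\textbf{Step 1: one term is active at a time.} Define affine functions of $v$ by
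\[
\phi_0=\lambda v,\qquad \phi_{n+1}=4\bigl(\phi_n-\sigma_n\tfrac\pi2\bigr),
\]
so that $\phi_n-4^n\lambda v$ is a constant integer multiple of $2\pi$. Let $D_n$ be the rectangle $\{n\le u\le n+1,\ |\phi_n|\le\frac\pi2\}$. If $|\phi_{j+1}|\le\pi$, then $|\phi_j-\sigma_j\frac\pi2|\le\frac\pi4$, and hence $s(\phi_j)=\sigma_j$ and $|\phi_j|\le\pi$. By downward induction, $s(\phi_j)=\sigma_j$ on $D_n$ for all $j<n$. Thus on $D_n$ the terms of \eqref{eq:model} with index less than $n$ add up to $\vc_n$, those with index greater than $n$ vanish, and
\begin{equation}\label{eq:local}
\Phi=Rq^u\vom(u)+\vc_n+a\,\ve_n,\qquad a=\delta4^{-n}\chi(u-n)\sin\phi_n+q^n\theta(u-n)\,s(\phi_n).
\end{equation}

\medskip\noindent\textbf{Step 2: the motion of $u$.} On $D_n$ put $\vE=q^{-u}(\vc_n-\vf+a\,\ve_n)$. By \eqref{eq:error} and the inequalities $4^{-n}\le q^n\le2q^u$, both $\vE$ and $\partial_u\vE$ are $O(1)$. Here and in the next display the implied constants depend on $d$, but not on $n,\vf,\delta,\lambda$ or $R$. Since $\|\vom\|=1$ and $\vom'$ is bounded,
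\[
L_\vf=\tfrac12q^{2u}\bigl(R^2+2R\langle\vom,\vE\rangle+\|\vE\|^2\bigr),\qquad
\dot u=-\partial_uL_\vf=q^{2u}\bigl(R^2\ln\tfrac1q+O(R)\bigr).
\]
As $0<\ln\frac1q<1$, we can fix $R=R(d)$ so large that on every $D_n$
\begin{equation}\label{eq:clock}
q^{2u}\le\dot u\le R^2\qquad\text{and}\qquad L_\vf\le R^2q^{2u}.
\end{equation}

\medskip\noindent\textbf{Step 3: the motion of $v$.} We claim that for every $n$ the trajectory reaches a point with $u=n$ and $|\phi_n|\le1$. At this point $L_\vf\le R^2q^{2n}$, so the claim implies $\vf\in F_\Phi$. It holds for $n=0$ because $\vw(0)=\mathbf 0$. Assume it for $n$, and follow the trajectory from that point.

\emph{Reading: $n\le u\le n+\frac12$.} Here $\theta(u-n)=0$. Abbreviating $\chi(u-n)$ to $\chi$, we get from \eqref{eq:local} and \eqref{eq:perp}
\[
\dot\phi_n=4^n\lambda\,\langle\vf-\Phi,\partial_v\Phi\rangle=\delta\lambda^2\,(4^ny_n-\delta\chi\sin\phi_n)\,\chi\cos\phi_n.
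\]
This vanishes on the sides $\phi_n=\pm\frac\pi2$. These sides are therefore integral curves, and by uniqueness our trajectory cannot meet them. By \eqref{eq:clock}, it reaches $u=n+\frac12$ without leaving $D_n$. Since $\sigma_n4^ny_n\ge2\delta$ and $\delta\lambda=10R$, the quantity $\psi=\sigma_n\phi_n\in(-\frac\pi2,\frac\pi2)$ satisfies
\[
\dot\psi\ge100R^2\chi\cos\psi\ge0.
\]
Suppose that $\psi<\frac\pi2-\frac14$ at $u=n+\frac12$. Then $-1\le\psi<\frac\pi2-\frac14$ all along, so $\cos\psi\ge\sin\frac14>\frac15$. As $\dot u\le R^2$, we have $\chi=1$ for a time at least $1/(4R^2)$. Hence $\psi$ increases by at least $5>\pi$, which is impossible. So $|\phi_n-\sigma_n\frac\pi2|\le\frac14$ at $u=n+\frac12$.

\emph{Writing: $n+\frac12\le u\le n+1$.} Here $\chi(u-n)=0$, and $s$ is constant near the value of $\phi_n$ just reached. So $\partial_v\Phi=\mathbf 0$ at this value, and $v$ does not change. By \eqref{eq:clock}, the trajectory reaches $u=n+1$, and there $|\phi_{n+1}|=4|\phi_n-\sigma_n\frac\pi2|\le1$.
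\end{proof}

It remains to move most of the measure onto good targets.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume $\epsilon\le1$ and put $\delta=\epsilon/16$. Choose $\rho>0$ so that the cube $B=[-\frac\rho2,\frac\rho2]^d$ has $\mu(B)>1-\frac\epsilon2$. For $\vf\in B$ and $\tau\in[-\frac12,\frac12]$ let
\[
\vg=\vf/\rho+\tau\vz\in[-1,1]^d,\qquad\text{where }\vz=(1,\dots,1).
\]
If $\vg$ is not $\delta$-good, then $|\langle\vg-\vc,\ve_n\rangle|<2\delta4^{-n}$ for some $n$ and one of the $2^n$ points $\vc=\sum_{j<n}\pm q^j\ve_j$. For fixed $\vf$, this confines $\tau$ to intervals of total length at most $\sum_{n\ge0}2^n\cdot4\delta4^{-n}=8\delta=\frac\epsilon2$. By Fubini's theorem we can fix $\tau$ so that $\vg$ is $\delta$-good for all $\vf\in B$ outside a set of $\mu$-measure at most $\frac\epsilon2$.

Take $\Phi$ from Proposition~\ref{prop:good} and let $\widetilde\Phi=\rho(\Phi-\tau\vz)$. Then $\|\vf-\widetilde\Phi\|^2=\rho^2\|\vg-\Phi\|^2$, so the flows for $(\widetilde\Phi,\vf)$ and $(\Phi,\vg)$ differ only by a rescaling of time. Thus $\widetilde\Phi$ learns $\vf$ whenever $\vg$ is $\delta$-good, and $\mu(\R^d\setminus F_{\widetilde\Phi})<\epsilon$.
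\end{proof}

\section{Targets in a Hilbert space}\label{sec:hilbert}

Step 1 does not depend on the step sizes $q^n$ or on the radius of the spiral, and Step 3 depends on them only through \eqref{eq:clock}. We can therefore run a different search in the same way. In infinite dimension we bisect only two coordinates, and keep the spiral in their plane. The other coordinates are searched with steps that are square-summable but not summable, as in the method of \citet{robbins}.

\begin{theor}[Appendix~\ref{sec:proof_hilbert}]\label{th:hilbert}
Theorem~\ref{th:main} remains true when $\R^d$ is replaced by any separable real Hilbert space.
\end{theor}

\noindent\textbf{Example:} Let the target be a Brownian path, viewed as an element of $L^2[0,1]$. There is a smooth two-parameter model for which, with probability at least $0.99$, the output along GF converges to this path in $L^2$.

\section{Discussion}\label{sec:discussion}

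\paragraph{Main takeaways.} Two parameters suffice because one can serve as a clock and the other as a memory. The clock is driven by a deliberate error, the spiral, whose decay outweighs any increase of the loss caused by reading and writing digits. The proof also gives a rate: by \eqref{eq:clock} we have $\frac{d}{dt}q^{-2u}\ge2\ln\frac1q$, so $L_\vf(\vw(t))=O(1/t)$ for good targets in $\R^d$.

\paragraph{Open questions.} Two further questions of \citet{yarotsky} are close to our construction, and we do not settle them.

\emph{Infinite measures.} The spiral must be large compared with the set of targets, so our argument covers only bounded sets of targets. It does not show that the non-learnable targets in all of $\R^d$ can have small Lebesgue measure.

\emph{Elementary models.} The model \eqref{eq:model} is explicit, but it contains cutoff functions and an infinite sum. It is thus consistent with the conjecture that no elementary function can serve in Theorem~\ref{th:main} for absolutely continuous $\mu$ and $d>2$.

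\appendix

\section{Proof of Theorem~\ref{th:hilbert}}\label{sec:proof_hilbert}

By Theorem~\ref{th:main} we may assume that $\cH$ has an infinite orthonormal basis $\vb_0,\vb_1,\dots$. Let $P$ be the orthogonal projection onto the span of $\vb_0$ and $\vb_1$. Implied constants below do not depend on $n,\vf,\delta,\lambda$ or $R$.

\paragraph{The digits.} For $m\ge0$ write $m+1=2^j(2i+1)$, and define directions $\ve_n$ and steps $h_n$ by
\[
(\ve_{3m},h_{3m})=(\vb_0,2^{-m}),\quad(\ve_{3m+1},h_{3m+1})=(\vb_1,2^{-m}),\quad(\ve_{3m+2},h_{3m+2})=\bigl(\vb_{j+2},\tfrac1{m+1}\bigr).
\]
For $\|\vf\|\le1$, run \eqref{eq:digits} with $h_n$ in place of $q^n$. Call $\vf$ $\delta$-good if $\|\vf\|\le1$ and $|y_n|\ge2\delta4^{-n}$ for all $n$. The first two coordinates are bisected as before, so
\begin{equation}\label{eq:plane}
\|P(\vf-\vc_n)\|+h_n\|P\ve_n\|=O(2^{-n/3}),\qquad h_n=O\bigl(\tfrac1{n+2}\bigr).
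\end{equation}
A coordinate $k\ge2$ receives the steps $2^{2-k}/(2i+1)$, $i=0,1,\dots$, which tend to $0$ and have infinite sum. A step $h$ changes the absolute error $x$ of this coordinate to $|x-h|\le\max(x,h)$. Once the steps are below a given $\eta>0$, the error decreases by the full step until it is at most $\eta$, and then it stays at most $\eta$. So the error tends to $0$. Moreover, it never exceeds $\max(|\langle\vf,\vb_k\rangle|,2^{2-k})$, which is square-summable in $k$. Hence $\|\vf-\vc_n\|=O(1)$, and $\vc_n\to\vf$ by dominated convergence.

\paragraph{The model.} Let $\vom$ be a smooth $3$-periodic curve on the unit circle of $P\cH$, equal to $\vb_1$ on $[0,\frac12]$ and to $\vb_0$ on $[1,\frac32]$. Then \eqref{eq:perp} holds for all $n\ge0$. Let $r\in C^\infty(\R)$ satisfy $r(u)=(1+u)^{-1/2}$ for $u\ge0$. Define $\Phi$ by \eqref{eq:model}, with $r(u)$ in place of $q^u$ and $h_n$ in place of $q^n$. The sum is still locally finite, so $\Phi$ is $C^\infty$. Step~1 and formula \eqref{eq:local} hold with the same replacements.

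\paragraph{The flow.} The induction in Step~3 needs only that $0<\dot u\le R^2$ on the compact set
\[
D_n'=\bigl\{(u,v)\in D_n:\ u\le n+\tfrac12\ \text{ or }\ s(\phi_n)=\sigma_n\bigr\}.
\]
To check this, put $\vG=\vc_n-\vf+a\,\ve_n$. On $D_n$ we have $L_\vf=\frac12R^2r^2+R\langle r\vom,P\vG\rangle+\frac12\|\vG\|^2$, so
\[
\dot u=\frac{R^2}{2(1+u)^2}-R\,\partial_u\langle r\vom,P\vG\rangle+(y_n-a)\,\partial_ua.
\]
The second term is $O(R\,2^{-n/3})$ by \eqref{eq:plane}. The third term is $O(4^{-n})$ for $u\le n+\frac12$. On the rest of $D_n'$ it equals $(|y_n|-h_n\theta)h_n\theta'$, with $\theta$ and $\theta'$ evaluated at $u-n$; this is $O(1)$ and at least $-h_n^2\theta'$. Therefore there is a constant $C\ge1$ such that, for all $R\ge1$,
\[
\frac{R^2-CR}{2(n+2)^2}\le\dot u\le\frac{R^2+CR}2\qquad\text{on }D_n'.
\]
Fix $R>C$. By the induction in Step~3, the trajectory of a $\delta$-good target reaches the left side of every $D_n$. There $\Phi=Rr(n)\vom(n)+\vc_n$, which tends to $\vf$. So all $\delta$-good targets are learnable.

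\paragraph{The measure.} Repeat the proof of Theorem~\ref{th:main} with
\[
\delta=\frac{\epsilon}{64},\qquad B=\Bigl\{\vf:\|\vf\|\le\frac\rho2\Bigr\},\qquad \vz=\sum_{k\ge0}\frac{\vb_k}{2k+2}.
\]
Since $\|\vz\|<1$, we have $\|\vg\|\le1$. Each $\ve_n$ equals some $\vb_k$ with $k\le n$, so $\langle\vz,\ve_n\rangle\ge\frac1{2n+2}$. For fixed $\vf\in B$, the excluded values of $\tau$ thus lie in intervals of total length at most $\sum_{n\ge0}2^n\cdot4\delta4^{-n}(2n+2)=32\delta=\frac\epsilon2$. Fubini's theorem and the rescaling $\widetilde\Phi=\rho(\Phi-\tau\vz)$ finish the proof as before. \qed

\end{document}
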